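# Successive Bregman Projections of Density Matrices Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limit of successive von Neumann projections onto linear equality constraints. For probability vectors, a theorem of Csiszár says that cyclic projections converge to the projection onto all constraints at once, provided only that the constraints are feasible. We show that this fails for density matrices. First, we give two affine sets of $8\times8$ matrices for which alternating projection has no limit. The iterates stay positive definite and circle the maximum entropy solution forever. Second, we give thirteen constraints for which exact projection onto one constraint at a time, in greedy or cyclic order, converges to the wrong matrix. The limit is feasible and has entropy as close to zero as we like, while the optimum has entropy $\log(d-18)$ in dimension $d$. In contrast, the approximate projections of *DefiniteBoost* reach the optimum in both orders on every feasible problem.

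## 1. Introduction

Tsuda, Rätsch and Warmuth (2005) extended the exponentiated gradient update and AdaBoost from probability vectors to density matrices. One of their problems is to find the matrix closest to an initial matrix, in the *von Neumann divergence*, subject to linear constraints. They treat one constraint at a time, either by an exact Bregman projection or by the approximate projection of *DefiniteBoost*, and they bound the number of steps until all constraints nearly hold. In this paper we ask which matrix these algorithms converge to. We consider equality constraints, because inequalities require correction steps already in the Euclidean case.

For diagonal matrices the answer is classical. Cyclic exact projections converge to the optimum even if every feasible vector has zero entries (Csiszár, 1975). For general matrices, the theory of Bregman projections applies when some feasible matrix is positive definite (Bregman, 1967; Bauschke and Borwein, 1997; Dhillon and Tropp, 2007; Kostic and Salzo, 2021). The recent rates of Peyré (2026) assume bounded dual iterates.

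When all feasible matrices are singular, the classical proof breaks down, since convergence in norm no longer implies convergence in divergence (Bauschke and Borwein, 1997, Example 7.29; Pauwels, 2023). Ji (2022) states convergence theorems for exact and approximate matrix projections. They rest on a duality theorem by which the feasible set meets the closure of the exponential family only in the optimum. However, Weis and Knauf (2012) showed that the norm closure can contain other feasible matrices. Their example leaves open whether an algorithm is ever led to such a matrix. Algorithmic counterexamples are known for specially constructed functions (Powell, 1973; Bolte and Pauwels, 2022), but here the function is fixed and we can choose only finitely many linear constraints.

We show that the algorithms do fail. Alternating projections between two affine sets can diverge (Theorem 3.2). The exact algorithm of Tsuda et al. (2005, Section 4.2), with their rule of choosing the most violated constraint, can converge to an almost pure state when the optimum is almost maximally mixed (Theorem 4.2). So the convergence of exact projections requires a hypothesis beyond feasibility.

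We then prove that no such hypothesis is needed for DefiniteBoost or for the *matrix exponentiated gradient* (MEG) update, in greedy or cyclic order (Theorem 5.1). A conclusion of this kind is among those stated by Ji (2022). Our proof avoids the closure and adapts an argument of Mukherjee, Rudin and Schapire (2013). If the order is unrestricted, these two algorithms can diverge as well (Corollary 5.2).

## 2. Preliminaries

We begin with notation and two lemmas.

### 2.1 Matrix Basics

All matrices are real. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\oplus$ denotes the block diagonal sum. A *density matrix* is a symmetric positive semi-definite matrix of trace one. We write $a\asymp b$ if $a/b$ lies between two positive constants. Cauchy interlacing says that $\lambda_j(A)\ge\lambda_j(A')\ge\lambda_{j+k}(A)$ when $A'$ is a principal submatrix of $A$ with $k$ fewer rows.

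**Lemma 2.1** *Let $A=\begin{pmatrix}0&B^\top\\ B&-L\end{pmatrix}$ be symmetric, with a $k\times k$ zero block.*

*(a) We have $\lambda_{k+1}(A)\le-\lambda_{\min}(L)$. If $L\succ0$, then $\lambda_1(A)\le\lambda_1(B^\top L^{-1}B)$.*

*(b) If $c>\lambda_1(A)$, then $L+cI\succ0$, and $S=B^\top(L+cI)^{-1}B$ satisfies $\lambda_j(S)\le\lambda_j(A)$ for $j\le k$. If $S$ is invertible, then $BS^{-1}B^\top\preceq L+cI$.*

**Proof** Part (a) follows from interlacing and from $A\preceq B^\top L^{-1}B\oplus0$.

For (b), $cI-A\succ0$ gives $L+cI\succ0$ and $S\prec cI$. Take $x$ in the span of the top $j$ eigenvectors of $S$ and put $y=(L+cI)^{-1}Bx$. The quadratic form of $A$ at $(x,y)$ equals
$$x^\top Sx+c|y|^2\ge\lambda_j(S)(|x|^2+|y|^2),$$
so the Courant–Fischer theorem applies. The last claim holds because $Y(Y^\top Y)^{-1}Y^\top\preceq I$ for $Y=(L+cI)^{-1/2}B$. ■

### 2.2 Bregman Projections and the Dual Problem

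The von Neumann divergence between density matrices is $\Delta(U,W)=\operatorname{tr}(U\log U-U\log W)$. Given symmetric matrices $C_1,\dots,C_n$ and a density matrix $W_1\succ0$, we seek
$$W^*=\operatorname*{argmin}_U\ \Delta(U,W_1)\quad\text{s.t.}\quad\operatorname{tr}(UC_j)=0,\ \ j=1,\dots,n,\tag{2.1}$$
where $U$ ranges over density matrices. We always assume that (2.1) is feasible.

For a symmetric matrix $H$ and $z\in\mathbb R^n$, put
$$G(z)=H+\sum_jz_jC_j,\qquad Z(z)=\operatorname{tr}\exp G(z),\qquad W(z)=\frac{\exp G(z)}{Z(z)},\qquad f=\log Z.$$
We take $W_1$ of the form $W(z)$, which is no restriction since $H=\log W_1$ is allowed. Our examples are specified by the affine map $G$, whose partial derivatives are the constraint matrices.

The violation of constraint $j$ is $\operatorname{tr}(W(z)C_j)=\partial_jf(z)$. For every density matrix $U$,
$$\Delta(U,W(z))+\sum_j(z_j-z'_j)\operatorname{tr}(UC_j)=\Delta(U,W(z'))+f(z)-f(z').\tag{2.2}$$
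Taking $U=W(z')$ shows that $f$ is convex.

Suppose that $z'$ differs from $z$ only on a set of coordinates $\mathcal J$, and that $\partial_jZ(z')=0$ for $j\in\mathcal J$. Then (2.2) shows that $W(z')$ is the exact Bregman projection of $W(z)$ onto the constraints in $\mathcal J$. Thus exact projection is minimization of $Z$ over the corresponding coordinates.

**Lemma 2.2** *(a) For every $z$, we have $\Delta(W^*,W(z))=f(z)-\inf f$.*

*(b) Let $P$ be an orthogonal projector of rank $k$ with $PG(z)P=0$ for all $z$. If $\inf Z\le k$, then $W^*=P/k$.*

**Proof** By (2.2), $W^*$ minimizes $\Delta(\cdot,W(z))$ on the feasible set for every $z$. The left side of (2.2) is affine in $z'$, and it is convex and continuous in $U$ on a compact set. Its $\min_U\sup_{z'}$ is $\Delta(W^*,W(z))$. The $\sup_{z'}\min_U$ of the right side is $f(z)-\inf f$. The minimax theorem gives (a).

In (b), $P/k$ is feasible and $\Delta(P/k,W(z))=f(z)-\log k\le f(z)-\inf f$. So $P/k$ is the minimizer, which is unique by strict convexity. ■

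## 3. Alternating Projections Between Two Affine Sets

In this section we construct alternating projections that have no limit.

### 3.1 Motivation of the Construction

Consider the matrix
$$\begin{pmatrix}0&b_0&b_1\\ b_0&-a_0&-c\\ b_1&-c&-a_1\end{pmatrix}\tag{3.1}$$
with large $a_0,a_1$. The $2\times2$ submatrix containing $a_i$ and $b_i$ has top eigenvalue about $b_i^2/a_i$. Minimizing the top eigenvalue of (3.1) over $c$ gives the larger of these two eigenvalues. This is the simplest case of positive semi-definite completion (Grone et al., 1984).

While $(a_0,b_0)$ is fixed, the pair $(a_1,b_1)$ can therefore move at almost no cost in the region $b_1^2/a_1<b_0^2/a_0$. A very weak force suffices to push it far out and close to the edge of this region. Then the two pairs exchange roles. In this way both pairs go to infinity and hand a positive eigenvalue back and forth, although the infimum of that eigenvalue is zero. With $2\times2$ blocks in place of numbers, each handover can also rotate the eigenvectors slightly.

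### 3.2 The Constraints

Let $R_\varphi$ denote the rotation of the plane by $\varphi$. For $\zeta=(\beta,\gamma)\in\mathbb R^2$, let $B(\zeta)=\begin{pmatrix}\beta&-\gamma\\ \gamma&\beta\end{pmatrix}$, which is $|\zeta|$ times a rotation.

We use fourteen coordinates. They are the entries of two vectors $\zeta_i=(\beta_i,\gamma_i)$, two symmetric $2\times2$ matrices $L_i$ ($i=0,1$), and an arbitrary $2\times2$ matrix $M$. Put
$$B=\begin{pmatrix}B(\zeta_0)\\ B(\zeta_1)\end{pmatrix},\qquad L=\begin{pmatrix}L_0&M^\top\\ M&L_1\end{pmatrix},\qquad A=\begin{pmatrix}0&B^\top\\ B&-L\end{pmatrix},$$
$$\tau=\beta_0+\gamma_0+\beta_1+\gamma_1,\qquad D=\operatorname{tr}(L_0+L_1-2M),$$
and define the $8\times8$ matrix
$$G=A\oplus(D-100\tau)\oplus(-\tau).\tag{3.2}$$
The last block supplies the weak force, and the middle block limits the length of a step. Here $H=0$, so $W^*$ is the feasible matrix of maximum entropy. Every density matrix supported on the leading $2\times2$ block is feasible.

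Let $\mathcal A_1$ be the affine set defined by trace one and the ten constraints that belong to the coordinates other than $\beta_0$ and $L_0$. Projection onto $\mathcal A_1$ minimizes $Z$ with $(\beta_0,L_0)$ fixed. Define $\mathcal A_0$ in the same way with $(\beta_1,L_1)$ fixed. The construction is symmetric in the two indices.

These minima exist. Indeed, suppose that $G\preceq0$, $\beta_0=0$ and $L_0=0$. The first four diagonal entries of $G$ vanish, so $B=0$ and $M=0$. Then $L_1\succeq0$ and $\operatorname{tr}L_1=D-100\tau\le0$, so $G=0$. Hence $Z$ is coercive in the ten free coordinates, and all iterates are positive definite.

### 3.3 Divergence of the Iterates

The next lemma describes one projection. It allows a small error, which we use in Section 5.

**Lemma 3.1** *Fix $\Lambda>1$. Let $\beta_0=\beta$ and $L_0=\beta^2T$, where $\Lambda^{-1}I\preceq T\preceq\Lambda I$. Choose the other ten coordinates so that $Z$ is within $e^{-3\beta}$ of its minimum over them. Put $\rho=\sqrt{80\beta/\operatorname{tr}T}$. Then, for all sufficiently large $\beta$:*

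*(a) both $\beta_1-\beta$ and $\gamma_1$ lie in $[\rho/3,\,2\rho]$;*

*(b) $L_1/\beta_1^2=R_\varphi TR_\varphi^\top+O(1/\beta)$, where $\varphi=\arctan(\gamma_1/\beta_1)$;*

*(c) $\exp G=(\exp(T^{-1})\oplus0)+O(1/\beta)$.*

*The threshold for $\beta$ and the implied constants depend only on $\Lambda$.*

The proof is in Appendix A. The lemma gives a rotation of order $\beta^{-1/2}$ with an error of order $\beta^{-1}$. Since $\beta$ grows quadratically in time, the errors are summable and the angles are not.

**Theorem 3.2** *For the constraints (3.2), the optimum is $W^*=\frac12I_2\oplus0$. For every $\varepsilon>0$ there are an initial matrix $W_1=W(z)$ and a number $\eta\in(0,\varepsilon)$ such that the cluster points of the alternating exact projections onto $\mathcal A_1$ and $\mathcal A_0$ form the circle*
$$\left\{R_\varphi\begin{pmatrix}1-\eta&0\\0&\eta\end{pmatrix}R_\varphi^\top\oplus0\ :\ \varphi\in\mathbb R\right\}.$$
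*For $\varepsilon\le1/2$, the iterates therefore do not converge, and $W^*$ is not a cluster point.*

**Proof** Take $\zeta_0=\zeta_1=(\beta,0)$, $M=\beta^3I$ and $L_0=L_1=(\beta^3+\beta)I$, and let $\beta\to\infty$. Then $\lambda_{\min}(L)=\beta$, $B^\top L^{-1}B\to0$, $D=4\beta$ and $\tau=2\beta$. Lemma 2.1(a) gives $\inf Z\le2$, and Lemma 2.2(b) identifies $W^*$.

Choose $a>1$ with $e/(e^a+e)<\varepsilon$, and let $\Lambda=2a$. Start with a large value $\beta_0=b_1$ and with $L_0=b_1^2T_1$, where $T_1=\operatorname{diag}(1/a,1)$. The other coordinates are arbitrary. Write $(b_t,b_t^2T_t)$ for the pair that is held fixed in projection $t$.

As long as $\Lambda^{-1}I\preceq T_t\preceq\Lambda I$, Lemma 3.1 gives
$$\sqrt{b_{t+1}}-\sqrt{b_t}\asymp1,\qquad T_{t+1}=R_{\varphi_t}T_tR_{\varphi_t}^\top+O(1/b_t),\qquad\varphi_t\asymp b_t^{-1/2}.$$
Let $\psi_t=\varphi_1+\dots+\varphi_{t-1}$. The increments of $R_{\psi_t}^\top T_tR_{\psi_t}$ have total norm $O(\sum_t1/b_t)=O(b_1^{-1/2})$. If $b_1$ is large, induction shows that the bounds on $T_t$ hold for all $t$. It follows that $R_{\psi_t}^\top T_tR_{\psi_t}$ converges to a matrix $T_\infty=T_1+O(b_1^{-1/2})$.

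Let $U=\exp(T_\infty^{-1})/\operatorname{tr}\exp(T_\infty^{-1})$. Its smaller eigenvalue $\eta$ lies in $(0,\varepsilon)$ when $b_1$ is large. By Lemma 3.1(c),
$$W_{t+1}=(R_{\psi_t}UR_{\psi_t}^\top\oplus0)+o(1).$$
Finally, $\varphi_t\asymp1/(\sqrt{b_1}+t)$. So $\psi_t$ tends to infinity with increments tending to zero, and every angle is a cluster point of $\psi_t$ modulo $2\pi$. ■

## 4. Exact Projections onto Single Constraints

We now consider exact projection onto one constraint per step. The *cyclic* order visits the constraints in turn. The *greedy* order picks a constraint that maximizes $|\operatorname{tr}(W_tC_j)|$.

### 4.1 A Path of Coordinate Moves

We must carry out the handover of Section 3.1 one coordinate at a time. To do so, we first make $a_i$ so large that $b_i$ and $c$ hardly affect the top eigenvalue. We then reset $b_i$ and $c$, and finally lower $a_i$ again.

We use twelve coordinates, indexed modulo 12:
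$$(z_1,\dots,z_{12})=(p_0,v_0,b_0,s_0,w_0,q_0,\ p_1,v_1,b_1,s_1,w_1,q_1).$$
Define the linear forms
$$a_i=p_i-q_i+s_i-w_i,\qquad c=3^{19}\left(\frac{s_0+s_1}{1+3^{38}}-\frac{w_0+w_1}{1+3^{29}}\right),$$
$$v=v_0+v_1,\qquad b=b_0+b_1,\qquad h=\sum_{i=0,1}(p_i+s_i+w_i+q_i).$$
Fix $\Lambda>0$, and let $A$ be the matrix (3.1) with $b_i$ replaced by $\sqrt\Lambda\,b_i$. With $Q(y,m)=\begin{pmatrix}0&y\\ y&-m\end{pmatrix}$, put
$$G_0(z)=A\oplus Q(1,v)\oplus Q(v,b)\oplus Q(b,h),\qquad\Phi=\operatorname{tr}\exp G_0.$$
The three small blocks supply weak forces that increase all coordinates.

Write an integer $k$ as $k=6t+j$ with $1\le j\le6$. Let $x_k=3^t$, and let
$$e_k=46,\ 6,\ 19,\ 38,\ 29,\ 46\qquad\text{for }j=1,\dots,6.$$
On the *ideal path*, move $k$ sets $z_k$ to $\hat u_k=x_k^{e_k}$. The point $\hat z^{(k)}$ after this move thus has coordinates $\hat u_{k-11},\dots,\hat u_k$. The next lemma says that $\Phi$ is still decreasing at the end of each move, and that the top eigenvalue of $A$ stays near $\Lambda$.

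**Lemma 4.1** *There is a constant $\kappa>0$ such that the following hold as $k\to\infty$, uniformly over $\|z-\hat z^{(k)}\|_\infty\le x_k$:*

*(a) $\nabla\Phi(z)=O(x_k^{-12})$;*

*(b) $\partial_k\Phi(z)\le-\kappa x_k^{-54}$;*

*(c) $\exp G_0(z)\to\operatorname{diag}(e^\Lambda,0,0,\ 1,0,\ 1,0,\ 1,0)$.*

The proof is in Appendix B.

### 4.2 Convergence to the Wrong Matrix

It remains to stop each move at the right place and to make the greedy rule select the next one. Define
$$g_k=3^{-e_k}z_k-z_{k+6},\qquad\ell_k=g_k+2g_{k-5}.$$
Explicitly,
$$\ell_k=3^{-e_k}z_k-z_{k+6}+2\cdot3^{-e_{k+1}}z_{k+7}-2z_{k+1}.\tag{4.1}$$
We add a thirteenth coordinate $\theta$ and, for $d\ge23$, define the $d\times d$ matrix
$$G(z,\theta)=G_0(z)\oplus Q(1,\theta)\oplus\operatorname{diag}(\ell_1+\theta,\dots,\ell_{12}+\theta)\oplus0_{d-23}.\tag{4.2}$$
The term $e^{\ell_k+\theta}$ in $Z$ stops move $k$. A step in $\theta$ then enlarges this term until it dominates the gradient in $z$. The greedy rule next picks $z_{k+1}$, whose coefficient in (4.1) is the largest in absolute value.

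Let $P$ project onto the first coordinate of $A$, the first coordinates of the four blocks $Q$, and the zero block. It has rank $d-18$.

**Theorem 4.2** *Let $d\ge23$ and $\Lambda>0$, and consider the thirteen constraints given by (4.2). For the greedy order, and also for the cyclic order $z_1,\dots,z_{12},\theta$, there is an initial matrix $W_1=W(z,\theta)$ with the following properties. The optimum is $W^*=P/(d-18)$. The exact projections are positive definite and converge to the feasible matrix*
$$W_\infty=\frac{\operatorname{diag}(e^\Lambda,1,\dots,1)}{e^\Lambda+d-19},$$
*supported on the range of $P$. The greedy rule meets no ties.*

The proof is in Appendix C. As $\Lambda\to\infty$, the entropy of $W_\infty$ tends to zero, while that of $W^*$ is $\log(d-18)$. All constraint violations tend to zero along the run, so a stopping rule based on them does not detect the error.

## 5. Approximate Projections and *DefiniteBoost*

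We now show that shorter steps remove the failure.

### 5.1 Step Sizes

Scale the constraints by a common factor so that all eigenvalues of all $C_j$ lie in $[-1,1]$. Step $t$ picks a constraint $j_t$, computes $r_t=\operatorname{tr}(W_tC_{j_t})$, and subtracts $\alpha_t$ from coordinate $j_t$ of the dual vector $z^t$. The Golden–Thompson inequality, used as in Tsuda et al. (2005, Appendix E), and Hoeffding's lemma give
$$f(z^{t+1})-f(z^t)\le\log(\cosh\alpha_t-r_t\sinh\alpha_t)\le-\alpha_tr_t+\alpha_t^2/2.\tag{5.1}$$
This holds at every point and for every step size, so $\partial_j^2f\le1$. By convexity, all entries of the Hessian lie in $[-1,1]$. Hence
$$\|\nabla f(z)-\nabla f(z')\|_\infty\le\|z-z'\|_1.\tag{5.2}$$

We call the steps *damped* if there is a constant $K$ such that, for all $t$,
$$|\alpha_t|\le K|r_t|\qquad\text{and}\qquad f(z^t)-f(z^{t+1})\ge r_t^2/K.$$
By (5.1), the following three rules are damped.

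- **DefiniteBoost**, applied to the inequalities $\pm\operatorname{tr}(WC_j)\le0$, uses $\alpha_t=\frac12\log\frac{1+r_t}{1-r_t}$. It decreases $f$ by at least $r_t^2/2$. Since $f$ is bounded below, $r_t\to0$. As $|r_t|<1$ for each $t$, the ratios $\alpha_t/r_t$ are bounded.
- **The MEG update** for square loss on examples $(X_j,y_j)$ with symmetric $X_j$ uses $C_j=X_j-y_jI$ and $\alpha_t=2\eta r_t$. For a learning rate $\eta\in(0,1)$, it decreases $f$ by at least $2\eta(1-\eta)r_t^2$.
- **The truncated exact step** limits the exact step to length $K_0|r_t|$, for any fixed $K_0\ge1$. It decreases $f$ at least as much as the step $\alpha_t=r_t$.

### 5.2 Convergence to the Optimum

**Theorem 5.1** *Let (2.1) be feasible and let the steps be damped. Suppose that the order is greedy, or that for some $m$ every constraint is used in every $m$ consecutive steps. Then $\Delta(W^*,W_t)\to0$, and hence $W_t\to W^*$.*

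**Proof** Divide time into windows of length $m$, with $m=1$ in the greedy case. Let $y^s$ be the dual vector at the start of window $s$, and let $\rho_s$ be the largest $|r_t|$ in that window. Since $f$ is bounded below, $\sum_s\rho_s^2<\infty$. Within window $s$ the dual vector moves by at most $mK\rho_s$ in the 1-norm. So (5.2) and the assumption on the order give $\|\nabla f(y^s)\|_\infty\le(1+mK)\rho_s$.

Suppose that $f(z^t)\ge f(z^\circ)+\varepsilon$ for some $z^\circ$, some $\varepsilon>0$ and all $t$. Put $d_s=\|y^s-z^\circ\|_1$. Convexity gives
$$\varepsilon\le(1+mK)\rho_sd_s.\tag{5.3}$$
Therefore
$$d_{s+1}\le d_s+mK\rho_s\le d_s\left(1+\frac{mK(1+mK)}{\varepsilon}\rho_s^2\right),$$
and $d_s$ is bounded. This contradicts (5.3), because $\rho_s\to0$. Thus $f(z^t)\to\inf f$. Lemma 2.2(a) and the quantum Pinsker inequality finish the proof. ■

The assumption on the order cannot be dropped.

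**Corollary 5.2** *Take the fourteen constraints (3.2), scaled as above, and any of the three rules of Section 5.1. There are an initial matrix and an order that uses every constraint infinitely often for which $W_t$ does not converge. In particular, the MEG parameter can diverge on a fixed set of fourteen examples that a density matrix fits exactly.*

**Proof** Start as in Theorem 3.2. Cycle through the ten constraints of $\mathcal A_1$, at least once, until $Z$ is within $e^{-3\beta_0}$ of its minimum over those coordinates. This takes finitely many steps by Theorem 5.1 and Lemma 2.2(a), applied to these ten constraints. Do the same for $\mathcal A_0$ with tolerance $e^{-3\beta_1}$, and repeat. Lemma 3.1 applies at the end of each phase. So the proof of Theorem 3.2 gives a circle of cluster points. ■

## 6. Summary and Discussion

We showed that Csiszár's theorem on iterated projections does not extend to density matrices, even in fixed finite dimension. Exact projections onto two affine sets can diverge, and exact projections onto single constraints can converge to a matrix far from the optimum. The approximate step of DefiniteBoost was introduced because the exact step has no closed form. Theorems 4.2 and 5.1 show that it also has a convergence guarantee which the exact step lacks. Truncating the exact step at any fixed multiple of the violation restores this guarantee.

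Our examples use initial matrices with very small eigenvalues. The one in Theorem 4.2 comes from a fixed point argument, and we do not know how common such starting points are. We have not decided whether failure can occur from $W_1=I/d$, or whether greedy or cyclic projections onto single constraints can have several cluster points. The dimensions 8 and 23 are probably not the smallest possible.

## Appendix A. Proof of Lemma 3.1

Let $t_1\le t_2$ be the eigenvalues of $T$, with orthonormal eigenvectors $x_1,x_2$. Let $\mu_j>0$ solve $\mu_j(\mu_j+\beta^2t_j)=\beta^2$. Then $\mu_j\le1/t_j\le\Lambda$ and $\mu_j=1/t_j+O(\beta^{-2})$. Put $\Sigma=\sum_j\mu_jx_jx_j^\top$ and $N=L_0+\Sigma=\beta^2\Sigma^{-1}$.

**An upper bound on $Z$.** Consider the trial point
$$\gamma_0=0,\qquad\zeta_1=(\beta+\rho,\rho),\qquad M=XN,\qquad L_1=XNX^\top+12\beta I,$$
where $X=B(\zeta_1)/\beta$. Direct multiplication shows that $(x_j,\mu_jx_j/\beta,0)$ is an eigenvector of $A$ with eigenvalue $\mu_j$.

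The quadratic form of $L$ at $(y,y')$ is
$$(y+X^\top y')^\top N(y+X^\top y')+12\beta|y'|^2-y^\top\Sigma y.$$
For large $\beta$ we have $N\succeq12\beta I$ and $\|X\|^2\le3/2$. The latter implies $|y|^2+|y'|^2\le4(|y+X^\top y'|^2+|y'|^2)$. Thus $L\succeq(3\beta-\Lambda)I$, and the other four eigenvalues of $A$ are at most $-3\beta+\Lambda$ by Lemma 2.1(a).

Since $(I-X)^\top(I-X)=2\rho^2\beta^{-2}I$, we also have
$$D=2\rho^2\beta^{-2}\operatorname{tr}N+24\beta-\operatorname{tr}\Sigma=184\beta+O(1),\qquad\tau=2\beta+2\rho.$$
So $Z=e^{\mu_1}+e^{\mu_2}+e^{-2\beta-2\rho}+O(e^{-3\beta})$ at the trial point. From now on, all symbols refer to the point chosen in the lemma. For large $\beta$ it satisfies
$$Z\le e^{\mu_1}+e^{\mu_2}+\epsilon,\qquad\epsilon=2e^{-2\beta-2\rho}.\tag{A.1}$$

**Consequences of interlacing.** Write $B(\zeta_0)=|\zeta_0|R$ with a rotation $R$. The leading $4\times4$ submatrix of $A$ has eigenvectors $(R^\top x_j,\ \mu_j'x_j/|\zeta_0|)$, where the eigenvalue $\mu'_j>0$ solves $\mu_j'(\mu_j'+\beta^2t_j)=\beta^2+\gamma_0^2$. Interlacing and (A.1) give
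$$\mu_j\le\mu_j'\le\lambda_j(A)\le\mu_j+\epsilon\qquad(j=1,2).\tag{A.2}$$
They also show that the other six eigenvalues of $\exp G$ have sum at most $\epsilon$. In particular,
$$\tau\ge2\beta+2\rho-1,\qquad D\le100\tau.\tag{A.3}$$
Subtracting the equations for $\mu_j'$ and $\mu_j$ gives $\gamma_0^2=O(\beta^2\epsilon)$, so $\gamma_0=O(1/\beta)$.

**Proof of (c).** Normalize the two eigenvectors above and pad them with zeros. This gives orthonormal vectors $u_j=(x_j,0)+O(1/\beta)$ in $\mathbb R^8$ with $u_j^\top Gu_j=\mu_j'$. By Jensen's inequality, $u_j^\top\exp(G)u_j\ge e^{\mu_j}$. Therefore
$$\Big\|\exp G-\sum_je^{\mu_j}u_ju_j^\top\Big\|_F^2\le\operatorname{tr}\exp(2G)-\sum_je^{2\mu_j}=O(\epsilon),$$
which proves (c).

**Proof of (a).** Apply Lemma 2.1(b) with $c=\Lambda+1$. We have $x^\top Sx=\max_y\,(2y^\top Bx-y^\top(L+cI)y)$. Restricting $y$ to its first two coordinates gives
$$S\succeq B(\zeta_0)^\top(L_0+cI)^{-1}B(\zeta_0)=T^{-1}+O(\beta^{-2}).$$
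On the other hand, Lemma 2.1(b) and (A.2) give $\operatorname{tr}S\le\operatorname{tr}T^{-1}+2\epsilon$. Hence $S=T^{-1}+O(\beta^{-2})$ and $S^{-1}=T+O(\beta^{-2})$. The matrix
$$Y=L+cI-BS^{-1}B^\top$$
is positive semi-definite, and its upper left $2\times2$ block is $O(1)$.

Let $\delta=(\delta_1,\delta_2)=\zeta_1-\zeta_0$ and $E=\begin{pmatrix}-I\\ I\end{pmatrix}$. Then $E^\top B=B(\delta)$ and $\tau=2\beta+2\gamma_0+\delta_1+\delta_2$. By (A.3),
$$|\delta|^2\operatorname{tr}S^{-1}+\operatorname{tr}(E^\top YE)=D+4c\le200\beta+O(1+|\delta|).\tag{A.4}$$
It follows that $|\delta|^2\le(5/2+o(1))\rho^2$. Also $\delta_1+\delta_2\ge(2-o(1))\rho$ by (A.3). Thus
$$(\delta_1-\delta_2)^2=2|\delta|^2-(\delta_1+\delta_2)^2\le(1+o(1))\rho^2.$$
So $\delta_1$ and $\delta_2$ lie between $(1/2-o(1))\rho$ and $(\sqrt{5/2}+o(1))\rho$, which proves (a).

**Proof of (b).** Factor $Y=V^\top V$, and split $V=(V_0\ \ V_1)$ into two pairs of columns. We know that $\|V_0\|_F^2=O(1)$, and (A.4) gives $\|V_1-V_0\|_F^2=O(\beta)$. Hence the lower right block of $Y$ is $O(\beta)$, and
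$$L_1=B(\zeta_1)S^{-1}B(\zeta_1)^\top+O(\beta)=|\zeta_1|^2R_\varphi TR_\varphi^\top+O(\beta).$$
Since $|\zeta_1|^2=\beta_1^2+O(\beta)$, this proves (b). ■

## Appendix B. Proof of Lemma 4.1

Write $k=6t+j$ and $x=x_k$. Let $i=t\bmod2$ be the index of the group of coordinates being changed, and let $o=1-i$. Up to errors of at most $x$, a coordinate with exponent $e$ has the following value. It is $(x/3)^e$ in group $o$, it is $x^e$ in the first $j$ places of group $i$, and it is $(x/9)^e$ in the remaining places.

**The small blocks.** The eigenvalues of $Q(y,m)$ are $\lambda$ and $-m-\lambda$, where $\lambda>0$ solves $\lambda(\lambda+m)=y^2$. Suppose that $y\ge1$ and $y^2/m\to0^+$. Then $\exp Q\to\operatorname{diag}(1,0)$, and implicit differentiation gives
$$\partial_y\operatorname{tr}\exp Q=(2+o(1))\frac ym,\qquad\partial_m\operatorname{tr}\exp Q=-(1+o(1))\frac{y^2}{m^2}.\tag{B.1}$$
This applies to all three blocks, since $v\asymp x^6$, $b\asymp x^{19}$ and $h\asymp x^{46}$. The positive terms are $v/b\asymp x^{-13}$ and $b/h\asymp x^{-27}$, and the negative terms dominate them. So the total contribution $\Psi$ of these blocks to $\Phi$ satisfies
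$$-\partial_v\Psi\asymp x^{-12},\qquad-\partial_b\Psi\asymp x^{-26},\qquad-\partial_h\Psi\asymp x^{-54}.\tag{B.2}$$

**The block $A$.** In all cases,
$$a_o=(x/3)^{38}-(x/3)^{29}+O(x),\quad b_o=(x/3)^{19}+O(x),\quad b_i=O(x^{19}),\quad c=O(x^{38}).$$
The definitions also give:

- $a_i\asymp x^{46}$ for $j\le5$, and $a_i=x^{38}-x^{29}+O(x)$ for $j=6$;
- $b_i=3^{19}b_o+O(x)$ for $j\ge3$;
- $c=3^{19}a_o+O(x^{29})$ for $j=4$, and $c=3^{19}a_o+O(x)$ for $j\ge5$.

For $\lambda\ge0$ in a bounded range, put
$$\sigma_\lambda=a_i+\lambda-\frac{c^2}{a_o+\lambda},\qquad\xi_\lambda=b_i-\frac{c\,b_o}{a_o+\lambda}.$$
For $j=6$ we get $\sigma_\lambda=(3^9-1)x^{29}+O(x)$. Altogether:

| $j$ | $\sigma_\lambda$ | $\xi_\lambda$ | $\xi_\lambda/\sigma_\lambda$ |
|---|---|---|---|
| 1, 2, 3 | $\asymp x^{46}$ | $O(x^{19})$ | $O(x^{-27})$ |
| 4, 5 | $\asymp x^{46}$ | $O(x^{10})$ | $O(x^{-36})$ |
| 6 | $\asymp x^{29}$ | $O(x)$ | $O(x^{-28})$ |

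Thus $L=\begin{pmatrix}a_0&c\\ c&a_1\end{pmatrix}$ is positive definite. Its smaller eigenvalue is at least $a_o\sigma_0/(a_o+a_i)$, which exceeds $x$ for large $k$. By Lemma 2.1(a), two eigenvalues of $A$ are below $-x$, and $\lambda=\lambda_1(A)$ satisfies
$$0\le\lambda\le\Lambda(b_o^2/a_o+\xi_0^2/\sigma_0)=O(1).$$

Since $L\succ0$, the top eigenvector has a nonzero first entry, so we write it as $u=(1,r_0,r_1)$. The eigenvalue equations give
$$r_i=\sqrt\Lambda\,\frac{\xi_\lambda}{\sigma_\lambda},\qquad r_o=\frac{\sqrt\Lambda\,b_o-cr_i}{a_o+\lambda}=O(x^{-19}),\qquad\lambda=\Lambda\left(\frac{b_o^2}{a_o+\lambda}+\frac{\xi_\lambda^2}{\sigma_\lambda}\right)\to\Lambda.$$
We have $\exp A=e^\lambda uu^\top/|u|^2+O(e^{-x})$, which completes the proof of (c).

Each partial derivative of $\operatorname{tr}\exp A$ is a fixed linear combination of entries of $\exp A$ other than the upper left one. All these entries are $O(x^{-19})$. With (B.2), this proves (a).

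For (b), we compare the two contributions to $\partial_k\Phi$:

| $z_k$ | entries of $A$ affected | $\partial_k\operatorname{tr}\exp A$ | $-\partial_k\Psi$ |
|---|---|---|---|
| $p_i$ | $a_i$ | negative | $\asymp x^{-54}$ |
| $v_i$ | none | $0$ | $\asymp x^{-12}$ |
| $b_i$ | $b_i$ | $O(x^{-27})$ | $\asymp x^{-26}$ |
| $s_i,\ w_i$ | $a_i,\ c$ | $O(x^{-72}+x^{-55})$ | $\asymp x^{-54}$ |
| $q_i$ | $a_i$ | $O(x^{-56})$ | $\asymp x^{-54}$ |

The derivative in the first row is minus a diagonal entry of $\exp A$. In the other rows, the entries $b_i$, $a_i$ and $c$ contribute $O(|r_i|)$, $O(r_i^2)$ and $O(|r_ir_o|)$ respectively, up to $O(e^{-x})$. Every row gives (b). ■

## Appendix C. Proof of Theorem 4.2

We construct the whole trajectory at once, by a fixed point argument of Poincaré–Miranda type. Fix a large integer $N$ and consider the moves $k>6N$. Let $\mathcal K$ be the set of moves that are followed by a step in $\theta$. It consists of all moves in the greedy case, and of the multiples of 12 in the cyclic case. Implied constants do not depend on $N$.

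**Candidate trajectories.** The unknowns are
$$\mu_k\in[\log x_k,\ 55\log x_k]\quad(k>6N),\qquad\nu_k\in[0,\ 55\log x_k]\quad(k\in\mathcal K).$$
Put $\nu_k=0$ for $k\notin\mathcal K$. Starting from $\theta_{6N}=N$ and $\delta_k=0$ for $k\le6N$, define
$$\theta_k=\theta_{k-1}+\nu_k,\qquad\delta_k=-\mu_k-\theta_{k-1}-2\delta_{k-5}\qquad(k>6N).$$
Then $N\le\theta_k=O(k^2)$. For $k=6t+j$ we get $|\delta_k|=O(k^22^{k/5})=O((5/2)^t)$, because $2^{6/5}<5/2$. Define
$$u_k=\hat u_k-\sum_{m\ge1}3^{-(m-1)e_k}\,\delta_{k+6m}.$$
The series converges uniformly in the unknowns, so $u_k$ is continuous in the product topology. Moreover,
$$u_k-\hat u_k=O((5/2)^t),\qquad3^{-e_k}u_k-u_{k-6}=\delta_k.$$

Let $z^{(k)}$ have coordinates $z_l=u_l$ for $k-11\le l\le k$. It differs from $z^{(k-1)}$ only in coordinate $k$. For large $N$, Lemma 4.1 applies to $z^{(k)}$ for all $k>6N$.

**The gradient along a candidate.** Write $x=x_k$. At $z^{(k)}$ we have $g_l=\delta_l$ for $k-5\le l\le k$. For $k-11\le l\le k-6$, the value $g_l=3^{-e_l}u_l-u_{l+6}$ is at most a negative constant times $x^6$.

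Among the twelve forms $\ell_l=g_l+2g_{l-5}$, only $\ell_k$ has both terms of the first kind. Hence
$$\ell_k+\theta_{k-1}=-\mu_k,\qquad\ell_l+\theta_k\le-x\quad(l\not\equiv k\bmod12).$$
For $\theta\in\{\theta_{k-1},\theta_k\}$, put $\omega=\exp(\theta-\theta_{k-1}-\mu_k)$. By (B.1), the derivatives of $Z$ at $(z^{(k)},\theta)$ are
$$\nabla_zZ=\nabla\Phi+\omega\nabla\ell_k+O(e^{-x}),\qquad\partial_\theta Z=\omega-(1+o(1))\theta^{-2}.\tag{C.1}$$
Here $o(1)$ tends to zero as $N\to\infty$, uniformly in $k$ and in the unknowns.

**The fixed point.** Let $F_k=\partial_kZ(z^{(k)},\theta_{k-1})$ and $F_k'=\partial_\theta Z(z^{(k)},\theta_k)$. For large $N$, (C.1) and Lemma 4.1 give the following signs, whatever the values of the other unknowns.

- If $\mu_k=\log x$, then $F_k\ge3^{-46}x^{-1}-O(x^{-12})>0$.
- If $\mu_k=55\log x$, then $F_k\le-\kappa x^{-54}+O(x^{-55})<0$.
- If $\nu_k=0$, then $\omega\le1/x$ at $\theta_k=O(k^2)$, so $F_k'<0$.
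- If $\nu_k=55\log x$, then $\omega\ge1$ at $\theta_k\ge N$, so $F_k'>0$.

Map each $\mu_k$ to $\mu_k+F_k$ and each $\nu_k$, $k\in\mathcal K$, to $\nu_k-F'_k$, clipping the results to their intervals. This is a continuous self-map of a countable product of compact intervals. By the Schauder–Tychonoff theorem it has a fixed point. The signs above exclude all endpoints, so at the fixed point $F_k=0$ for all $k>6N$ and $F_k'=0$ for all $k\in\mathcal K$.

By Section 2.2, the step from $(z^{(k-1)},\theta_{k-1})$ to $(z^{(k)},\theta_{k-1})$ is then an exact projection. So is the following step to $(z^{(k)},\theta_k)$ when $k\in\mathcal K$. We take $W_1=W(z^{(k)},\theta_k)$ for the first $k\in\mathcal K$. In the cyclic case, the steps occur in the required order by construction.

**The greedy order.** The violations are proportional to the partial derivatives of $Z$.

At $(z^{(k)},\theta_{k-1})$ we have $\omega\le1/x$. So $\nabla_zZ=O(1/x)$, whereas $|\partial_\theta Z|\asymp\theta_{k-1}^{-2}$ is at least a constant times $k^{-4}$. The unique greedy choice is $\theta$.

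At $(z^{(k)},\theta_k)$ we have $\partial_\theta Z=0$, and thus $\omega\asymp\theta_k^{-2}$. So $\nabla_zZ=\omega(\nabla\ell_k+o(1))$. By (4.1), the unique greedy choice is $z_{k+1}$.

**The limit.** For $k\in\mathcal K$, the equation $F'_k=0$ gives $\nu_k=\mu_k-2\log\theta_k+o(1)\ge1$. Hence $\theta_k\to\infty$. It follows that $\exp Q(1,\theta)\to\operatorname{diag}(1,0)$ and that all terms $e^{\ell_l+\theta}$ tend to zero along the trajectory. With Lemma 4.1(c), this gives $W_t\to W_\infty$. The limit is feasible because $PG(z,\theta)P=0$ identically.

**The optimum.** At $(z^{(k)},\theta_k)$, add the same number to $p_0$ and $p_1$ and let it tend to infinity. Then $a_0,a_1\to\infty$, so $\operatorname{tr}\exp A\to1$. No other term of $Z$ increases, since $h$ grows and $g_1,g_7$ decrease. Letting $k\to\infty$ gives $\inf Z\le5+(d-23)$. By Lemma 2.2(b), $W^*=P/(d-18)$. ■
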